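# Verifiable Differential Privacy Without Cryptography: A Tight Composition Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a differentially private (DP) release must stay secret, so a dishonest curator can choose it to suit its own ends. Known defences bind the curator to its noise with cryptographic commitments, and Biswas and Cormode argued that such assumptions cannot be avoided. We determine what is possible when every party is computationally unbounded. First, any $k$ adaptively chosen pure DP mechanisms with finite ranges can be run with statistical privacy and unconditional soundness error $\eta$, for any $\eta>0$. For constant $\eta$, the privacy cost grows as $k^{3/4}$, between advanced composition ($\sqrt k$) and basic composition ($k$). Second, this exponent is optimal. For $k$ online counting queries on a large dataset, the best possible error is
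$$\tilde\Theta\left(\frac{k^{3/4}}{\epsilon\sqrt\eta}+\frac{\sqrt k}{\epsilon\eta}\right),$$
however much the parties interact. Third, efficient protocols can beat this bound against efficient adversaries if and only if one-way functions exist.

## 1 Introduction

A statistical agency that adopts differential privacy asks the public to accept numbers that are deliberately wrong. The justification is that the errors are random and favour nobody. The public cannot check this by inspection, because revealing the noise would reveal the data. An agency could push thousands of small counts in a preferred direction, keep each within its error bar, and move a politically important total a long way.

Biswas and Cormode [BC22] drew attention to this attack and proposed *verifiable* DP as the remedy. Their curator commits to private coins, combines them with public coins, and proves that it used the result as noise. The guarantee depends on the curator being unable to break the commitments. Appealing to the impossibility of unconditional coin flipping [HO14], they also argued that unconditional soundness is incompatible with statistical zero knowledge.

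That argument concerns negligible soundness error and a verifier who learns only the output. It does not say how much control an unbounded curator must retain, or how much accuracy it costs to take that control away. We therefore ask: *how accurate can a private release be if even an all-powerful curator must be unable to steer it?* Our contributions are the following.

1. **A composition theorem for unconditionally verifiable DP (Theorem 4.2).** Take any adaptive sequence of $k$ mechanisms, each $\epsilon_0$-DP with finite range. The exponential mechanism is one example. We run them so that a cheating curator can raise the probability of any event, without being rejected, by at most $\eta$. The whole view of a malicious verifier is $(\epsilon,\delta)$-DP with
$$\epsilon=\tilde O\big(\epsilon_0\,(k^{3/4}/\sqrt\eta+\sqrt k/\eta)\big).$$
The protocol needs no computational assumption or trusted setup. The verifier sends its coins in the clear.

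2. **A matching lower bound (Theorem 5.1).** For online counting queries, no protocol improves on the resulting error by more than logarithmic factors. This holds for any number of rounds and any use of private channels. The attack pushes the answers in a secret direction. Averaged over that direction, its transcript is distributed *exactly* like an honest one.

3. **A separation under the minimal assumption (Theorem 5.3).** With one-way functions, standard techniques give error $\tilde O(\sqrt k/\epsilon)$ for constant $\eta$. We show that beating $k^{3/4}/\epsilon$ requires one-way functions.

The first result is consistent with [BC22]: our soundness error is not negligible, and the verifier's view is differentially private rather than zero knowledge. The second result shows that negligible soundness error forces error $\Omega(\sqrt n)$ on $n$ records.

## 2 Preliminaries

### 2.1 Notation

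A dataset is $x=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is finite and $n\ge2$. Neighbouring datasets differ in one record. We write $u_+=\max(u,0)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(k/\delta)$.

### 2.2 Privacy and Security Background

**Differential Privacy.** Distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP if its outputs on neighbours are $(\epsilon,\delta)$-close. It is $\epsilon$-DP if $\delta=0$.

**Geometric Mechanism.** A counting query asks how many records satisfy a predicate. Add integer noise $z$ with probability proportional to $e^{-\epsilon_0|z|}$, and clamp the result to $\{0,\dots,n\}$. This is $\epsilon_0$-DP and has expected absolute error at most $1/\epsilon_0$.

**Exponential Races.** Let $p$ be a distribution with full support on a finite set. Let the times $T_y$ be independent exponentials of rate $p(y)$. The winner $y^*=\arg\min_yT_y$ has law $p$, and we write $T^*=T_{y^*}$. The next lemma, proved in Appendix A, says that near-winners have nearly this law and that near-ties are rare.

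**Lemma 2.1.**

(a) If a randomised rule always selects some $y$ with $T_y\le e^uT^*$, then it selects each $y$ with probability between $e^{-u}p(y)$ and $e^up(y)$.

(b) For $0<\tau\le1/16$, we have $\;\mathbb E\exp\big(\sum_{y\ne y^*}(T^*/T_y)^{1/(2\tau)}\big)\le e^{16\tau}$.

## 3 Security Model for Unconditionally Verifiable DP

The participants are $n$ clients, a curator $\mathtt{Pv}$ and a verifier $\mathtt{Vfr}$. Client $j$ holds $x_j$. The participants have independent coins and communicate synchronously over private channels and a broadcast channel. Messages come from countable sets, and the number of rounds is finite and fixed by the protocol.

A protocol has a preamble, $k$ phases and an audit. Phase $t$ opens when an *analyst* broadcasts a query, and closes when an answer $y_t$ is broadcast. The analyst is a rule that chooses each query from the earlier answers. After the audit, $\mathtt{Vfr}$ accepts or rejects. If the curator halts, the remaining answers take a default value and $\mathtt{Vfr}$ rejects.

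For each dataset and analyst there is a *target distribution* $R$ for $\vec y=(y_1,\dots,y_k)$. When the queries are mechanisms, $R$ results from running them faithfully. When they are counting queries, the protocol designer may choose any $R$.

**Definition 3.1.** A protocol is *$(\epsilon,\delta,\eta)$-verifiable* if the following hold against unbounded adversaries.

1. **Completeness.** If everyone is honest, $\mathtt{Vfr}$ rejects with probability at most $\eta$.
2. **Soundness.** For every dataset, every analyst, every joint strategy of $\mathtt{Pv}$ and any one client, and every set $E$,
$$\Pr[\mathtt{Vfr}\text{ accepts and }\vec y\in E]\le R(E)+\eta .$$
3. **Privacy.** Suppose $\mathtt{Pv}$ and client $j$ are honest, while the verifier, the analyst and all other clients collude and deviate arbitrarily. The coalition's views for any two values of $x_j$ are $(\epsilon,\delta)$-close.

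A protocol for counting queries has *error $\alpha$* if, in honest executions, each answer has expected absolute error at most $\alpha$ for every dataset and query sequence.

The privacy condition reflects the usual promise of DP, which protects a person even if everyone else conspires. Collusion between a server and a client is one of the attacks considered in [BC22]. Our definition counts a corrupt client's lie about its own record as cheating. If $R$ is itself $(\epsilon,\delta)$-DP with $\epsilon\le1$, permitting that lie changes $\eta$ by at most $2\epsilon+\delta$.

## 4 Verifiable Composition

In this section, query $t$ is an $\epsilon_0$-DP mechanism with finite range $\mathcal Y_t$ and output probabilities $p_t(y\mid x)$. Its support does not depend on $x$, so we take all these probabilities to be positive.

### 4.1 A First Attempt and Its Gaps

Suppose the verifier publishes the coins of an exponential race for $p_t(\cdot\mid x)$, and the curator must announce the winner. The curator then has no freedom, but the answer is a deterministic function of the data and is not private.

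So let the curator announce any output whose time is within a factor $e^w$ of the winner's. By Lemma 2.1(a), cheating changes each output probability by a factor of at most $e^{\pm w}$. Such perturbations accumulate like privacy losses. After $k$ phases their total effect is $O(w\sqrt k)$, so we can afford $w\approx\eta/\sqrt k$.

An honest curator uses this freedom to randomise near-ties. A near-tie costs about $\epsilon_0/w$ in privacy, but only about $wk$ phases contain one. The total cost is about $\sqrt{wk}\cdot\epsilon_0/w=\epsilon_0k^{3/4}/\sqrt\eta$.

Two problems remain.

1. The verifier cannot check that an answer is a near-winner, because it does not have the data.
2. A malicious verifier can choose its coins to force a near-tie in every phase.

We solve the first with an audit by the clients. We solve the second by letting the curator halt, in a private way, when it has seen too many near-ties.

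### 4.2 Auditing a Predicate of the Records

The following lemma uses standard techniques and is proved in Appendix A.

**Lemma 4.1.** Let $J$ be a nonempty set of clients, $\Phi$ a public predicate of their records, and $\mathbb F$ a prime field. Suppose $\mathtt{Pv}$ has received a record from each client in $J$. There is a constant-round check with these properties.

(a) If everyone is honest and $\Phi$ holds, the check passes.

(b) If $\mathtt{Vfr}$ and the clients in $J$ are honest and $\Phi$ fails, the check passes with probability at most $2/|\mathbb F|$.

(c) Suppose $\mathtt{Pv}$ and a client $i\in J$ are honest, and $\Phi$ holds on the records that $\mathtt{Pv}$ received. Then the joint view of all other parties can be simulated perfectly without $x_i$, however they behave.

Part (b) needs every client in $J$ to be honest. We therefore run $n$ checks, leaving out each client in turn. This works because replacing one record barely changes a race.

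### 4.3 The Main Protocol

Set
$$\Lambda=10+2\ln(k/\delta),\qquad w=\frac{\eta}{4\sqrt k},\qquad \tau=\frac{w}{2\Lambda},\qquad B=32\tau k+2\Lambda,$$
and take $|\mathbb F|\ge8/\eta$. Let $x^{(j)}$ denote $x$ with its $j$th record replaced by a fixed public record.

> **Protocol $\Pi_{\mathtt{race}}$**
>
> **Preamble.** Each client sends its record privately to $\mathtt{Pv}$. The curator draws $\nu$ from the Laplace distribution of scale $1/\Lambda$, and sets the secret threshold $\Theta=Be^{1+\nu}$.
>
> **Phase $t$.**
> 1. For each $y\in\mathcal Y_t$, $\mathtt{Vfr}$ draws an independent rate-one exponential $E_y$. It broadcasts $\gamma_y$, which is $-\ln E_y$ rounded down to a multiple of $\tau$.
> 2. $\mathtt{Pv}$ computes
> $$g_t(y\mid x)=\ln p_t(y\mid x)+\gamma_y,\qquad \mathrm{gap}_t(y\mid x)=\max_zg_t(z\mid x)-g_t(y\mid x),$$
> $$\Psi_t(x)=\sum_ye^{-\mathrm{gap}_t(y\mid x)/(2\tau)}-1,\qquad S_t(x)=\sum_{s\le t}\Psi_s(x).$$
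> 3. If $S_t(x)>\Theta$, then $\mathtt{Pv}$ halts. Otherwise it broadcasts $y_t$, drawn from the distribution $\phi_t(y\mid x)\propto e^{-\mathrm{gap}_t(y\mid x)/\tau}$.
>
> **Audit.** If $\mathrm{gap}_t(y_t\mid x)>w$ for some $t$, then $\mathtt{Pv}$ halts. Otherwise, for each $j$, the parties run the check of Lemma 4.1 with $J=[n]\setminus\{j\}$ and the predicate
> $$\mathrm{gap}_t(y_t\mid x^{(j)})\le w+2\epsilon_0\quad\text{for all }t.$$
> $\mathtt{Vfr}$ accepts if all $n$ checks pass.

The quantity $\Psi_t$ measures how close phase $t$ is to a tie.

**Theorem 4.2 (Verifiable composition).** Let $\epsilon,\eta\in(0,1]$ and $0<\delta\le\eta$. The protocol $\Pi_{\mathtt{race}}$ is $(\epsilon,\delta,\eta)$-verifiable for $k$ adaptively chosen $\epsilon_0$-DP mechanisms with finite ranges, provided that
$$\epsilon\ \ge\ 512\,\epsilon_0\left(\frac{\Lambda k^{3/4}}{\sqrt\eta}+\frac{\Lambda^2\sqrt k}{\eta}\right).$$

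**Proof.** Put $\Delta=\epsilon_0/\tau$ and $\beta=(8B+3)e^{-\Lambda}$. Since $\tau=\eta/(8\Lambda\sqrt k)$ and $B\ge\Lambda$, the hypothesis gives
$$\Delta^2B\Lambda\le\epsilon^2/1024,\qquad \Lambda\Delta\le\epsilon/32,\qquad 4\epsilon_0+\tau\le w. \tag{1}$$
Also $\tau\le1/80$ and $B\le k+2\Lambda$, which imply $4\beta\le\delta$.

We use two facts that hold for *every* choice of the verifier's coins. First, passing to a neighbouring dataset changes each score $g_t$ by at most $\epsilon_0$, and each gap by at most $2\epsilon_0$. Since
$$\Psi_t(x)=\min_z\sum_{y\ne z}e^{(g_t(y\mid x)-g_t(z\mid x))/(2\tau)}, \tag{2}$$
it changes $\Psi_t$ by a factor in $[e^{-\Delta},e^{\Delta}]$.

Second, an honest answer has gap above $w$ with probability at most $e^{-w/(2\tau)}\Psi_t=e^{-\Lambda}\Psi_t$. The sum of $\Psi_t$ over answered phases is at most $\Theta$, and $\Theta\in[B,8B]$ except with probability $e^{-\Lambda}$. Hence
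$$\Pr[\text{some honest answer has gap above }w]\le(8B+1)e^{-\Lambda}. \tag{3}$$

**1. Completeness.** With honest coins, the times $T_y=E_y/p_t(y\mid x)$ form an exponential race, and
$$-\ln T_y-\tau\le g_t(y\mid x)\le-\ln T_y .$$
Taking $z=y^*$ in (2) gives $\Psi_t\le2\sum_{y\ne y^*}(T^*/T_y)^{1/(2\tau)}$. By Lemma 2.1(b), $\mathbb E[e^{\Psi_t/2}\mid\text{past}]\le e^{16\tau}$. So the running sum exceeds $B$ with probability at most $e^{16\tau k-B/2}=e^{-\Lambda}$.

Combining this with the bound on $\Theta$ and with (3), the curator halts with probability at most $\beta\le\eta$. If it does not halt, all $n$ predicates hold and the verifier accepts.

**2. Soundness.** Suppose $\mathtt{Pv}$ colludes with client $j$. Call an answer *legal* if $T_{y_t}\le e^{2w}T^*$ in its race on the true dataset $x$.

If the predicate of check $j$ holds, every answer has gap at most $w+4\epsilon_0$ on $x$. It is then legal, because $w+4\epsilon_0+\tau\le2w$. Check $j$ involves only honest clients. Therefore the probability of accepting with an illegal answer is at most $2/|\mathbb F|\le\eta/4$.

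Define a *repaired* process. It follows the cheating execution until the curator first halts or answers illegally. From that phase on, it outputs race winners. Let $Q$ be the law of its answers. Then
$$\Pr[\text{accept and }\vec y\in E]\le Q(E)+\eta/4 .$$

Condition on everything before the coins of phase $t$. By Lemma 2.1(a), the repaired answer has probabilities within a factor $e^{\pm2w}$ of $p_t(\cdot\mid x)$. By averaging, the same holds given only the earlier answers. The KL divergence from $p_t(\cdot\mid x)$ is at most the $\chi^2$ divergence, which is at most $(e^{2w}-1)^2\le9w^2$.

The chain rule gives $\mathrm{KL}(Q\|R)\le9kw^2=9\eta^2/16$. By Pinsker's inequality, $Q(E)\le R(E)+3\eta/4$.

**3. Privacy.** We may assume the coalition is deterministic. The records it submits do not depend on the honest client's record, so the curator holds one of two neighbours $x,x'$.

The transcript before the audit is determined by the answers $y_1,\dots,y_m$ given before halting. Its probability under $x$ is
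$$H(x)\prod_{t\le m}\phi_t(y_t\mid x),$$
where $H(x)=\Pr[S_m(x)\le\Theta<S_{m+1}(x)]$ if $m<k$, and $H(x)=\Pr[S_k(x)\le\Theta]$ if $m=k$. We bound the two factors separately.

*The halting factor.* The density $f$ of $\Theta$ satisfies $|\ln f(a)-\ln f(b)|\le(\Lambda+1)|\ln a-\ln b|$. For $m<k$,
$$H(x)=\Psi_{m+1}(x)\int_0^1f\big(S_m(x)+u\Psi_{m+1}(x)\big)\,du .$$
Under $x'$, the prefactor and the argument of $f$ each change by a factor of at most $e^{\pm\Delta}$. Thus
$$H(x)\le e^{(\Lambda+2)\Delta}H(x')\le e^{\epsilon/2}H(x').$$
For $m=k$, shifting $\nu$ by at most $\Delta$ gives the smaller factor $e^{\Lambda\Delta}$.

*The answers.* Let $\ell_t=\ln(\phi_t(y_t\mid x)/\phi_t(y_t\mid x'))$, and let $y^\circ$ be a top scorer under $x$. We can write $\phi_t(y\mid x')\propto\phi_t(y\mid x)e^{h(y)}$ with $h(y^\circ)=0$ and $|h|\le2\Delta$. Taking expectations under $\phi_t(\cdot\mid x)$,
$$\mathbb Eh^2\le4\Delta^2\Pr[y_t\ne y^\circ]\le4\Delta^2\Psi_t(x).$$
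Let $r=4\Lambda/\epsilon\ge1$. By (1), $|rh|\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get
$$\mathbb Ee^{r\ell_t}=\mathbb E[e^{-rh}]\,(\mathbb Ee^{h})^r\le e^{(r^2+r)\mathbb Eh^2}\le e^{8r^2\Delta^2\Psi_t(x)} .$$

Given $\Theta$, the process $\exp(r\sum\ell_t-8r^2\Delta^2\sum\Psi_t)$, with sums over answered phases, is therefore a supermartingale. If $\Theta\le8B$, Markov's inequality and (1) show that, except with probability $e^{-\Lambda}$,
$$\sum_{t\le m}\ell_t\le\Lambda/r+64r\Delta^2B\le\epsilon/2 .$$
So the transcripts before the audit are $(\epsilon,2e^{-\Lambda})$-close.

*The audit.* Outside the event in (3), all the predicates hold. The checks involving the honest client can then be simulated by Lemma 4.1(c), and the remaining check does not use its record. The full views are therefore close with parameter $\epsilon$ and additive term
$$2e^{-\Lambda}+(1+e^\epsilon)(8B+1)e^{-\Lambda}\le4\beta\le\delta.\qquad\blacksquare$$

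**Corollary 4.3.** For $\delta\le\min(\eta,1/n)$, there is an $(\epsilon,\delta,\eta)$-verifiable protocol for $k$ counting queries with error
$$\tilde O\left(\frac{k^{3/4}}{\epsilon\sqrt\eta}+\frac{\sqrt k}{\epsilon\eta}\right).$$

**Proof.** Use the geometric mechanism with the largest $\epsilon_0$ allowed by Theorem 4.2. An honest execution agrees with its repaired process except with probability $\beta\le\delta$. So each answer has expected error at most $e^{2w}/\epsilon_0+n\delta$. ∎

## 5 Separation Under Unconditional Verifiability

We now show that both terms of Corollary 4.3 are necessary.

**Theorem 5.1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $0<\eta\le1/C$, $|\mathcal X|\ge Cn^3$ and $\delta\le\epsilon^2/(Cn^3)$. If an $(\epsilon,\delta,\eta)$-verifiable protocol for $k$ counting queries has error $\alpha\ge1$, then
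$$\alpha\ \ge\ \frac1C\min\left\{\sqrt n,\ \frac{k^{3/4}}{\epsilon\sqrt\eta}+\frac{\sqrt k}{\epsilon\eta}\right\}. \tag{4}$$
This holds even if the analyst's queries do not depend on the answers.

The idea is to follow the other parties' beliefs about one record. Accuracy forces these beliefs to move in a way that is correlated with the answers. Privacy forces the movements to be small. The beliefs move only when the curator or the record's owner speaks, so those two can magnify the movements into a bias. The next lemma keeps the magnified movements bounded, so that they can be used to reweight probabilities.

**Lemma 5.2.** Let $X_0=0,X_1,\dots,X_\ell$ be a martingale. There is a martingale $W_0=0,W_1,\dots,W_\ell$ for the same filtration such that $|W_s|\le1/2$, such that $W_s=W_{s-1}$ at every step where $X_s=X_{s-1}$ almost surely, and such that
$$\mathbb E|W_\ell-X_\ell|\le7\,\mathbb E\big(|X_\ell|-\tfrac14\big)_+ .$$

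**Proof.** Let $F(u)=(|u|-\frac14)_+$. Let
$$h(u)=u-(u-\tfrac14)_++(-u-\tfrac14)_+,$$
which clips $u$ to $[-\frac14,\frac14]$. Write $\mathbb E_{s-1}$ for expectation given the past. Define the predictable quantities
$$d_s=\mathbb E_{s-1}h(X_s)-h(X_{s-1}),\qquad V_s=\sum_{r\le s}|d_r|.$$
The two hinge functions in $h$ are convex and sum to $F$. Hence $|d_s|\le\mathbb E_{s-1}F(X_s)-F(X_{s-1})$, and so $\mathbb EV_\ell\le\mathbb EF(X_\ell)$.

For $\theta\in[\frac18,\frac14]$, put
$$W^\theta_s=\sum_{r\le s}\mathbf 1[V_r\le\theta]\,\big(h(X_r)-h(X_{r-1})-d_r\big).$$
This is a martingale. The sum telescopes up to the last $r$ with $V_r\le\theta$, so $|W_s^\theta|\le\frac14+\theta\le\frac12$.

If $V_\ell\le\theta$, then $|W^\theta_\ell-h(X_\ell)|\le V_\ell$. Otherwise this difference is at most $\frac34\le6V_\ell$. Also $|h(X_\ell)-X_\ell|=F(X_\ell)$. So each $W^\theta$ has the required properties, and so does their average $W$ over uniform $\theta$. We use the average because Appendix B needs its Lipschitz dependence on the $X_r$ and $d_r$. ∎

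**Proof of Theorem 5.1.** Let $K=48$ and $m=\lceil K^6\alpha^2\rceil$. If $m>n$, then (4) holds, so assume $m\le n$. Put $A=K\sqrt m=O(\alpha)$. Let $N$ be the power of two in $[K^2m^3,2K^2m^3)$, and identify $[N]$ with a proper subset of $\mathcal X$.

Give the first $m$ clients independent uniform records in $[N]$. Give the others a fixed record outside $[N]$. For each $t$, draw an independent uniform function $\sigma_t:[N]\to\{\pm1\}$. Query $t$ counts the records $z\in[N]$ with $\sigma_t(z)=1$.

Let $a_t=\sum_{j\le m}\sigma_t(x_j)$, so that $\mathbb E|2y_t-m-a_t|\le2\alpha$. Let $Y_t$ be $2y_t-m$ clipped to $[-A,A]$. Unmarked expectations refer to the honest execution of this experiment.

**Step 1: some client influences almost every answer.** Let $\mathcal H_{t-1}$ consist of all records, all participants' coins and the first $t-1$ queries. Define
$$c_{t,j}=\mathbb E[Y_t\sigma_t(x_j)\mid\mathcal H_{t-1}].$$
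Let $\mathcal D$ be the event that the first $m$ records are distinct. On $\mathcal D$, the $\sigma_t(x_j)$ are independent uniform signs given $\mathcal H_{t-1}$. Bessel's inequality then gives
$$\sum_{j\le m}(c_{t,j}-1)^2\le\mathbb E[(Y_t-a_t)^2\mid\mathcal H_{t-1}].$$

Let $\bar a_t$ be $a_t$ clipped to $[-A,A]$. Then $\mathbb E(Y_t-\bar a_t)^2\le4A\alpha$ and $|a_t-\bar a_t|\le a_t^2/(4A)$. Since $\mathbb E[a_t^4\mathbf 1_{\mathcal D}]\le3m^2$,
$$\mathbb E[(Y_t-a_t)^2\mathbf 1_{\mathcal D}]\le8A\alpha+\frac{3m^2}{8A^2}\le\frac{9m}{K^2}.$$
So the average over $j$ of $\mathbb E[|c_{t,j}-1|\mathbf 1_{\mathcal D}]$ is at most $3/K$. The complement of $\mathcal D$ contributes at most $(A+1)m^2/(2N)\le1/K$. We can therefore fix a client $j$ with
$$\frac1k\sum_t\mathbb E|c_{t,j}-1|\le\frac4K. \tag{5}$$

**Step 2: beliefs about that client move slowly.** Let *Alice* consist of $\mathtt{Pv}$ and client $j$, and let *Bob* consist of everyone else. Write $Z=x_j$.

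The *transcript* begins with the other clients' records. It then lists all broadcasts and all messages between Alice and Bob, with Alice's first in each round. It ends with the verdict. The queries count as Bob's messages. Let $P$ be the honest law of the transcript, and let $\mathcal G_t$ be its prefix up to the end of phase $t$. Thus $\mathcal G_0$ ends with the preamble.

Given any prefix, Alice's private state is independent of Bob's. Consequently, the conditional law of Bob's next message does not depend on Alice's strategy, and the posterior of $Z$ changes only at Alice's messages.

Let $L_t(z)=N\Pr[Z=z\mid\mathcal G_t]$. This is the likelihood ratio of $P(\cdot\mid Z=z)$ to $P$ on $\mathcal G_t$. The transcript is part of Bob's view, so privacy gives
$$\mathbb E(L_t(z)-e^\epsilon)_+\le\delta,\qquad\mathbb E(e^{-\epsilon}-L_t(z))_+\le\delta. \tag{6}$$
Hence $\mathbb E(|L_t(z)-1|-2\epsilon)_+\le2\delta$. Since $0\le L_t(z)\le N$, it follows that
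$$\mathbb E(L_t(z)-1)^2\le4\epsilon^2+2\delta(N+2)\le5\epsilon^2 .$$

During phase $t$, the conditional expectation of $\sigma_t(Z)$ given the transcript is a martingale. Its values just after the query and at the end of the phase are
$$\mu_t^-=\frac1N\sum_zL_{t-1}(z)\sigma_t(z),\qquad\mu_t^+=\frac1N\sum_zL_t(z)\sigma_t(z).$$
Put $D_t=\mu_t^+-\mu_t^-$. We have three estimates:
$$\sum_t\mathbb ED_t^2\le5\epsilon^2,\qquad\mathbb E(|D_t|-4\epsilon)_+\le4\delta,\qquad\mathbb E(\mu_t^-)^2\le\frac6N. \tag{7}$$

- The first follows from $D_t^2\le\frac1N\sum_z(L_t(z)-L_{t-1}(z))^2$ and the orthogonality of martingale increments.
- The second follows from $|D_t|\le\frac1N\sum_z(|L_t(z)-1|+|L_{t-1}(z)-1|)$.
- The third holds because $\sigma_t$ is independent of $\mathcal G_{t-1}$.

Now $\mathbb E[Y_t\mu_t^+\mid\mathcal G_{t-1}]=\mathbb E[c_{t,j}\mid\mathcal G_{t-1}]$, and $\mathbb E|Y_t\mu_t^-|\le A\sqrt{6/N}\le1/K$. With (5), this gives
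$$\frac1k\sum_t\mathbb E\Big|\mathbb E[Y_tD_t\mid\mathcal G_{t-1}]-1\Big|\le\frac5K. \tag{8}$$

**Step 3: magnify the movements.** Take any
$$0<\lambda\le\lambda_{\max}:=\max\left\{\frac{k}{35KA\epsilon^2},\ \frac1{16\epsilon}\right\}.$$
Subtract $\mu_t^-$ from the martingale of phase $t$, multiply by $\lambda$, and apply Lemma 5.2. The resulting martingale moves only at Alice's messages in phase $t$. Call its final value $W^{(t)}$. We claim that
$$\frac{A}{\lambda k}\sum_t\mathbb E|W^{(t)}-\lambda D_t|\le\frac{7A}{\lambda k}\sum_t\mathbb E\big(\lambda|D_t|-\tfrac14\big)_+\le\frac1K .$$

If $\lambda\le k/(35KA\epsilon^2)$, use $(u-\frac14)_+\le u^2$ and the first estimate in (7). The middle expression is then at most $35A\lambda\epsilon^2/k\le1/K$. If $\lambda\le1/(16\epsilon)$, the second estimate bounds it by $28A\delta\le1/K$. This proves the claim.

Combining the claim with (8), we can write
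$$\mathbb E[Y_tW^{(t)}\mid\mathcal G_{t-1}]=\lambda(1+e_t),\qquad\text{where }\ \frac1k\sum_t\mathbb E|e_t|\le\frac6K=\frac18. \tag{9}$$

**Step 4: the attack.** Fix $v\in\{\pm1\}^k$. Consider the product $\prod_t(1+v_tW^{(t)})$ as the transcript unfolds, using the current value of each martingale. It is a positive martingale that starts at 1 and moves only at Alice's messages.

The cheating Alice sends each message with its conditional probability under $P$, multiplied by the ratio of the new value of this product to the old. The martingale property makes this a probability distribution. The strategy uses only the transcript so far. Against honest Bob, the transcript has law
$$P_v=P\cdot\prod_t(1+v_tW^{(t)}).$$
For uniform $v$, we have $\mathbb E_vP_v=P$. So the attack is rejected with probability at most $\eta$, on average over $v$.

**Step 5: the attack moves a bounded statistic.** Put $\theta_t=Y_t/(A\sqrt k)$ and
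$$G_v(\vec y)=\operatorname{Im}\prod_t(1+\mathrm i\,v_t\theta_t).$$
Then $|G_v|\le(1+1/k)^{k/2}<2$, and $\mathbb E_vG_v(\vec y)=0$ for every $\vec y$. Averaging over each sign $v_t$ gives
$$\mathbb E_v\mathbb E_{P_v}G_v=\operatorname{Im}\mathbb EU_k,\qquad\text{where }\ U_t=\prod_{s\le t}(1+\mathrm iW^{(s)}\theta_s),\quad|U_t|\le2 .$$

Let $\rho=\lambda\sqrt k/A$. By (9),
$$\mathbb EU_t-\mathbb EU_{t-1}=\frac{\mathrm i\rho}{k}\,\mathbb E[U_{t-1}(1+e_t)].$$
Summing shows first that $|\mathbb EU_t-1|\le4\rho$ for all $t$. If $\rho\le1/16$, summing again gives
$$\operatorname{Im}\mathbb EU_k\ge\frac\rho k\sum_t\big(\operatorname{Re}\mathbb EU_{t-1}-2\,\mathbb E|e_t|\big)\ge\rho\Big(1-4\rho-\frac14\Big)\ge\frac\rho2 .$$

Let $f_v=(G_v+2)/4\in[0,1]$. Fix the dataset, the queries and $v$. Integrating the soundness condition over the level sets of $f_v$ gives
$$\mathbb E_{\text{attack}}[f_v\,\mathbf 1_{\text{accept}}]\le\mathbb E_Rf_v+\eta .$$
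Now average over the dataset, the queries and $v$. The right side becomes $\frac12+\eta$, because $R$ does not depend on $v$. The left side is at least $\frac12+\frac\rho8-\eta$.

Thus $\rho\le16\eta$ for every $\rho\le\min\{1/16,\lambda_{\max}\sqrt k/A\}$. Since $\eta<1/256$, this forces $\lambda_{\max}\sqrt k/A\le16\eta$. The two terms of $\lambda_{\max}$ give
$$A^2\ge\frac{k^{3/2}}{560K\epsilon^2\eta}\qquad\text{and}\qquad A\ge\frac{\sqrt k}{256\,\epsilon\eta}.$$
As $A=O(\alpha)$, this proves (4). ∎

**The size of the bias.** Steps 1–3 and the identity $\mathbb E_vP_v=P$ use only privacy and accuracy. By (9), the attack moves the clipped answers in direction $v$ by $\Omega(k/(\epsilon^2\alpha))$ per query on average. At the usual noise level $\alpha=\tilde O(\sqrt k/\epsilon)$, this is as large as the noise itself, up to logarithmic factors.

**Other trust models.** The proof does not use the curator's access to the data in honest executions. It therefore covers protocols with several servers, if privacy must hold when just one server is honest. Alice is that server together with client $j$.

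The bound also holds if clients merely submit their records and the verdict comes from a judge who sees the whole dataset. The curator can then run the attack alone, simulating client $j$. By privacy of the transcript before the verdict, the judge rejects with average probability at most $e^\epsilon\eta+\delta$. For $\delta\le\eta$, only the constant in (4) changes.

**Connection With One-Way Functions.** Now consider polynomial-time protocols with a security parameter $\kappa$. Let $n$, $k$, $|\mathcal X|$, $1/\epsilon$, $1/\delta$ and $1/\eta$ be polynomially bounded. Call a protocol *computationally verifiable* if Definition 3.1 holds against each polynomial-size adversary for all large $\kappa$. One-way functions are likewise taken to be secure against polynomial-size circuits.

**Theorem 5.3.** Assume the parameter conditions of Theorem 5.1, with a sufficiently large constant $C$.

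(a) If a computationally verifiable protocol has error $\alpha\ge1$ that violates (4) for all large $\kappa$, then one-way functions exist.

(b) If one-way functions exist, there is a computationally verifiable protocol with error $\tilde O(\sqrt k/\epsilon+\sqrt k/\eta)$.

The proof is in Appendix B. Part (b) is standard, and its second term pays only for the corrupt client's lie about its own record.

For constant $\eta$ and $n\ge k^{3/2}/\epsilon^2$, cryptography thus improves the optimal error by a factor $\tilde\Theta(k^{1/4})$, and one-way functions are exactly the assumption needed. This is an accuracy separation, for ordinary counting queries, of the kind that [BC22] sought under verifiability. It relies on the soundness requirement, so it is distinct from Vadhan's question about a trusted curator [Vad17, GIK+23].

## 6 Performance

We give asymptotic costs only. We have not implemented the protocol or optimised its constants.

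**Cost of the phases.** In phase $t$, the verifier broadcasts $|\mathcal Y_t|$ rounded numbers. The curator evaluates $|\mathcal Y_t|$ scores and sends one answer. For counting queries, $|\mathcal Y_t|=n+1$.

**Cost of the audit.** If each predicate has a circuit of size $s$, each client receives and broadcasts $O(ns)$ field elements. For counting queries, a predicate depends only on the $k$ counts. So $s$ is polynomial in $n$, $k$ and the circuit size of the queries. Each client speaks twice, and the verdict depends only on broadcast messages. Anyone who trusts the verifier's coins can recompute it.

**More corrupt clients.** To tolerate $b$ corrupt clients, run one check for each excluded set of $b$ clients, with slack $w+2b\epsilon_0$. The proof of Theorem 4.2 is unchanged as long as $4b\epsilon_0+\tau\le w$. The number of checks becomes $\binom nb$.

## 7 Related Work

| Setting | Curator may cheat | Assumption | Error for $k$ online counts |
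|---|---|---|---|
| Advanced composition [DRV10] | no | none | $\tilde O(\sqrt k/\epsilon)$ |
| Committed noise [BC22, BGKW24] | if efficient | commitments | $\tilde O(\sqrt k/\epsilon)$ |
| This work | even if unbounded | none | $\tilde\Theta(k^{3/4}/\epsilon)$ |

*Table 1. Error for constant soundness error and a large dataset. The second row composes single-query protocols.*

Cryptographic verification of private randomisation goes back to Ambainis, Jakobsson and Lipmaa [AJL04] for randomised response, and to Narayan et al. [NFPH15] for a curator. Biswas and Cormode [BC22] and Bell et al. [BGKW24] certify the curator's noise with commitments. Bell-Clark et al. [BGL+25] treat the local model. All of these rely on computational assumptions. Cheu, Smith and Ullman [CSU21] prove that non-interactive local protocols can be manipulated. Our lower bound allows a curator and arbitrary interaction, and corrupts only one client.

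The closest precursor of our protocol is the Poisson private representation of Liu, Chen, Özgür and Li [LCÖL24]. They make an exponential race private by softening the choice of winner, in order to compress a mechanism. We take that idea from them. Their privacy bound multiplies $\epsilon_0$ by twice the inverse temperature. Composing that bound at our temperature would give a cost linear in $k$. The exponent $3/4$ comes from our soundness analysis together with charging only for near-ties. Charging only for borderline rounds is familiar from [HR10, CL23].

Other work reduces the randomness, or the secret randomness, that an honest curator needs [CSV25, Ghe25, KP26]. We instead measure how far a dishonest curator can move the output distribution.

Our audit is a zero-knowledge proof on distributed data in the sense of [BBC+19]. It uses the sacrificing technique of multiparty computation [DPSZ12]. Step 1 of the lower bound is a fingerprinting argument in the tradition of [BUV14], and the online query model is studied in [BSU17]. Martingale attacks on coin flipping go back to [CI93]. Implementing such attacks by inverting functions follows [IL89, HO14].

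## 8 Concluding Remarks

An unbounded curator can be held to its noise distribution up to any chosen error $\eta$. For constant $\eta$ and online counting queries, the price is that $\sqrt k$ becomes $k^{3/4}$, and only one-way functions can remove it.

Two questions remain. Our lower bound uses the fact that a query is unknown before its phase, so it does not cover a workload announced in advance. Also, our audit has polynomial cost only for a constant number of corrupt clients. An efficient unconditional audit against larger coalitions would strengthen the protocol considerably.

## Appendix A: The Race and the Audit

**Proof of Lemma 2.1.** (a) Fix $y$ and let $T'=\min_{z\ne y}T_z$. This is exponential of rate $1-p(y)$, so for $c>0$,
$$\Pr[T_y\le cT']=\frac{cp(y)}{cp(y)+1-p(y)}.$$
The rule can select $y$ only if $T_y\le e^uT'$, which has probability at most $e^up(y)$. It must select $y$ if $T_y<e^{-u}T'$, which has probability at least $e^{-u}p(y)$.

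(b) The time $T^*$ is exponential of rate one. Given $(y^*,T^*)$, the differences $T_y-T^*$ for $y\ne y^*$ are independent exponentials of rate $p(y)$. So the term for $y$ lies in $[0,1]$ and has conditional mean at most
$$p(y)\int_{T^*}^\infty(T^*/s)^{1/(2\tau)}\,ds=\frac{2\tau}{1-2\tau}\,p(y)T^*\le4\tau p(y)T^*.$$
Since $e^s\le1+2s$ on $[0,1]$, the conditional expectation of the exponential is at most $e^{8\tau T^*}$. Its mean is $1/(1-8\tau)\le e^{16\tau}$. ∎

**Proof of Lemma 4.1.** Express a Boolean circuit for $\Phi$ as affine constraints and product constraints $u_au_b=u_c$ on a vector $u$ over $\mathbb F$. The affine constraints include that the output is 1 and that each input wire equals the corresponding bit of a client's record. The check has three steps.

1. For each product constraint, $\mathtt{Pv}$ draws a uniform $r\in\mathbb F$ and sets $r'=ru_b$. It gives the clients in $J$ uniform additive shares of $u$ and of all the $r,r'$. For each affine constraint, including those added in step 2, it also gives them a fresh uniform sharing of zero.
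2. $\mathtt{Vfr}$ broadcasts a uniform $e\in\mathbb F$. For each product constraint, $\mathtt{Pv}$ broadcasts $d=eu_a+r$. That constraint is replaced by the affine constraints
$$eu_a+r-d=0,\qquad du_b-eu_c-r'=0.$$
3. $\mathtt{Vfr}$ broadcasts a uniform $e'\in\mathbb F$. For each affine constraint, every client computes its share of the left side. A record bit is contributed by its owner, and public constants by one fixed client. Each client broadcasts $e'$ times this share plus its share of zero. The check passes if the broadcasts for each constraint sum to zero.

Part (a) is immediate.

For (b), the shares in step 1 fix $u$, all $r,r'$, and the sums of the purported sharings of zero. Since $\Phi$ fails, some original constraint fails. If it is a product constraint, its two replacements can both hold only when $e(u_au_b-u_c)=r'-ru_b$. This happens for one value of $e$. A false affine constraint then passes step 3 for one value of $e'$. The total probability is at most $2/|\mathbb F|$.

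For (c), the shares held outside client $i$ are uniform and independent of $u$ and the values $r$. So for any $e$, the values $d$ are independent and uniform. All constraints hold, so each broadcast of client $i$ is minus the sum of the broadcasts prescribed for the other clients. These can be computed from their shares and the records they submitted. This gives a perfect simulation. ∎

## Appendix B: Deferred Proofs for Efficient Adversaries

We use the following theorem of Impagliazzo and Luby [IL89]. Suppose one-way functions do not exist. Then for every polynomial-time family $f_\kappa$ and polynomial $p$, there is a polynomial-size randomised $\mathrm{Inv}$ such that, for infinitely many $\kappa$ and uniform $r$, the pairs $(r,f_\kappa(r))$ and $(\mathrm{Inv}(f_\kappa(r)),f_\kappa(r))$ are within statistical distance $1/p(\kappa)$.

**Proof of Theorem 5.3(a).** Suppose one-way functions do not exist. Let $f_\kappa$ take indices $(m,j,s)$ and all the randomness of the experiment in Theorem 5.1. It outputs the indices and the length-$s$ prefix of the transcript for client $j$.

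There are polynomially many index triples. So for infinitely many $\kappa$, $\mathrm{Inv}$ samples a full execution conditioned on an honest prefix, with any desired inverse-polynomial average error, for every triple. The proof of Theorem 5.1 used the adversary's power in two places, and we make both efficient.

*The inequalities (6).* Increase $\delta$ to $\epsilon^2/(Cn^3)$ if necessary. By repeated conditional sampling, a distinguisher estimates $L_t(z)$ to within $\delta/2$, except with probability $\delta/(2N+6)$ under $P$. It accepts if the estimate exceeds $e^\epsilon$. Then
$$P(\text{accept}\mid Z=z)-e^\epsilon P(\text{accept})=\mathbb E[(L_t(z)-e^\epsilon)\mathbf 1_{\text{accept}}]\ge\mathbb E(L_t(z)-e^\epsilon)_+-\delta .$$
Computational privacy bounds the left side by $\delta$. The lower tail is handled in the same way. So (6) holds with $2\delta$ in place of $\delta$, which suffices for large $C$.

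*The attack.* The adversary receives $j$, $\lambda$, $v$ and the other records as advice. First give it an exact conditional sampler.

It can estimate each $X_r$ of Lemma 5.2 by sampling $Z$. It can estimate each $d_r$ by sampling next messages and estimating $X_r$ after each. The value $W_s$ is a Lipschitz function of these quantities with a polynomial constant, because averaging over $\theta$ replaces the indicators by an 8-Lipschitz function. So $W_s$ can be estimated to any inverse-polynomial accuracy, with negligible failure probability.

To send a message in phase $t$, the adversary proposes an honest continuation. It accepts the proposal with its estimate of $(1+v_tW_s)/2$, clipped to $[\frac14,\frac34]$, and makes at most $\kappa$ attempts. With exact values and unlimited attempts, this is the rule of Step 4. Outside the phases it sends honest continuations. Hence some polynomial number $Q$ of sampler calls produces a transcript within distance $\eta/4$ of $P_v$.

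Now replace the exact sampler by $\mathrm{Inv}$. Every call is made at a prefix of the current transcript, or at a fresh honest one-message extension of such a prefix. Call a prefix *bad* if the error of $\mathrm{Inv}$ there, or its average error over honest one-message extensions, exceeds $\eta/(4Q)$.

Choose $p$ after $Q$. By Markov's inequality and a union bound, we can ensure that a transcript drawn from $P$ has a bad prefix with probability at most $\eta/4$. Since $\mathbb E_vP_v=P$, the attack with the exact sampler meets a bad prefix with average probability at most $\eta/2$. Until it does, replacing the sampler costs at most $Q\cdot\eta/(4Q)=\eta/4$ in statistical distance.

The efficient attack is therefore within $\eta$ of the exact one, on average over $v$. Step 5 now gives $\rho\le24\eta$. So (4) holds for infinitely many $\kappa$ when $C$ is large enough, a contradiction. ∎

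**Proof of Theorem 5.3(b).** This is the commit-and-prove method of [BC22] with generic tools. One-way functions give statistically binding commitments [Nao91, HILL99] and zero-knowledge proofs for NP with negligible soundness error [GMW91].

Each client commits publicly to its record and sends the opening to the curator, who halts if an opening is invalid. The curator commits to a random tape, and the verifier broadcasts a second tape. The curator uses their XOR to run the geometric mechanism, up to negligible sampling error, with
$$\epsilon_0=\min\left\{\frac{\epsilon}{4\sqrt{k\ln(2/\delta)}},\ \frac{\eta}{4\sqrt k}\right\}.$$
In the audit, it proves in zero knowledge that the answers agree with the commitments.

Except with negligible probability, accepted answers are those of the mechanism on a uniform tape and on the committed dataset. That dataset differs from $x$ in at most the corrupt client's record. By the chain rule and Pinsker's inequality, this changes the law of the answers by at most $\eta/2$, which gives soundness.

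For privacy, simulate the proof, and then replace the honest client's and the curator's commitments by commitments to zero. What remains is an adaptive composition of $k$ mechanisms that are each $\epsilon_0$-DP. This is $(\epsilon,\delta/2)$-DP by advanced composition [DRV10], and the other $\delta/2$ absorbs the negligible terms. The error is $O(1/\epsilon_0)$. ∎
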